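\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\Iin}{\mathcal I_{\mathrm{in}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Pack}{\mathrm{Pack}}
\newcommand{\norm}[1]{\lVert#1\rVert}
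\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{The Computational Price of Robustness\\ in Spherical Gaussian Mixture Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without outliers, moment methods can estimate a mixture of $K$ spherical Gaussians in $\R^d$ without forming its high-order moment tensors. We ask whether this saving survives when a fraction $\epsilon$ of the data is corrupted. The components have identity covariance, the means and weights are arbitrary, and the loss is squared Hellinger distance. We prove four results. First, an improper estimator based on spectral reweighting attains the optimal error $O(\epsilon)$ with sample size and running time $(2d)^{O(\log(K/\epsilon))}$. Second, for every fixed $\gamma>0$, error $O(\epsilon\sqrt K(K/\epsilon)^\gamma)$ is attainable at a cost that is a fixed polynomial in $d$ times a quasi-polynomial in $K/\epsilon$. Third, for large $K$, $d\geq K^3$ and $\epsilon\geq K^{-O(1)}$, a statistical query algorithm with error at most $\min\{1,\epsilon K^{1/2-\gamma}\}/16$ needs tolerance $d^{-\Omega(\log K)}$ or $e^{\Omega(\sqrt d)}$ queries. This matches both the exponent in the first result and the power of $K$ in the second. Fourth, assuming that noisy sparse parities are hard to detect, no algorithm with running time $f(K)\,d^{O(1)}$ tolerates any fixed positive fraction of outliers, whatever the function $f$.
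\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivations}

A method of moments of order $L$ in dimension $d$ involves about $d^L$ moment conditions, while the model often has far fewer parameters. Scalable moment methods therefore handle the moment tensors implicitly \cite{dgmm,dk-implicit,liuli}. Zhang and Singer \cite{sgr} propose to obtain robustness in the same spirit. They apply spectral reweighting to per-observation gradients, which live in parameter space, and they use the method to fit Gaussian mixtures under known additive noise. Their guarantee is local: it assumes that the optimizer ends near the true parameter. This leaves a basic question open.

\begin{quote}
\emph{Can a Gaussian mixture be estimated robustly, with no warm start, at a cost polynomial in the number of parameters? Or does robustness force one to pay for the full moment tensors?}
\end{quote}

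We study the question in the simplest case of the mixture model of \cite{sgr}, where the signal components are point masses and the known noise has been whitened.

\begin{model}[Spherical mixture under strong $\epsilon$-contamination]\label{model}
For $K\geq2$, let $\cM_{K,d}$ be the set of all distributions
\[
P=\sum_{j=1}^K\pi_j\,\cN(\mu_j,I_d),\qquad \mu_j\in\R^d,\quad \pi_j\geq0,\quad\sum_j\pi_j=1 .
\]
The clean sample $y_1,\dots,y_N$ is i.i.d.\ from some $P\in\cM_{K,d}$. We observe $\check y_1,\dots,\check y_N$, which may depend on the clean sample in any way, subject to $\check y_n=y_n$ on a set $\Iin$ of at least $(1-\epsilon)N$ indices. The values $K$ and $\epsilon$ are known.
\end{model}

There are good reasons to expect a polynomial-time algorithm. A single Gaussian can be estimated robustly in polynomial time \cite{dkklms}. On clean data, principal component analysis reduces the dimension to $K$ \cite{vw}. Time polynomial in both $d$ and $K$ is known for separated mixtures \cite{liuli}, for means in a ball of radius $O(\sqrt{\log K})$ \cite{dk-implicit}, and, in a recent preprint, without either restriction \cite{dodao}.

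We show that this expectation fails, for the following reason. Place equal weights on $K$ orthogonal means of length $C\sqrt{\log K}$. This mixture is nearly singular with respect to $\cN(0,I_d)$. However, its components contribute orthogonally to the Hermite moments, so the moments of orders $1$ to $c\log K$ have total norm only slightly above $K^{-1/2}$. A fraction of outliers of about that size can cancel all of them. The same outliers hide every component at once.

\subsection{Contributions}

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The two algorithms take $0<\epsilon\leq1/8$ and return an explicit density, which need not belong to $\cM_{K,d}$. They need no separation, no bound on the means and no lower bound on the weights.

\begin{enumerate}
\item \textbf{Optimal error in quasi-polynomial time.}
Theorem~\ref{thm:quasi} gives
\[
H^2(\widehat p,P)\leq76\,\epsilon\qquad\text{with sample size and time }(2d)^{O(\log(K/\epsilon))}.
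\]
To our knowledge, earlier robust algorithms without separation assumptions are at least exponential in $K$.

\item \textbf{A fixed power of $d$ at the price of $\sqrt K$.}
For every even $m\geq2$, Theorem~\ref{thm:fixed} gives
\[
H^2(\widehat p,P)\leq Cm^2\,\epsilon\sqrt K\,(K/\epsilon)^{5/m}\qquad\text{at cost }(2d)^{O(m)}(K/\epsilon)^{O(\log(K/\epsilon))}.
\]

\item \textbf{A matching statistical query lower bound.}
Fix $\gamma\in(0,1/2)$, and let $K$ be large, $d\geq K^3$ and $\epsilon\geq K^{-O(1)}$. By Theorem~\ref{thm:sq}, a statistical query algorithm that attains
\[
H^2(\widehat p,P)\leq\tfrac1{16}\min\{1,\epsilon K^{1/2-\gamma}\}
\]
needs tolerance $d^{-\Omega(\log K)}$ or $e^{\Omega(\sqrt d)}$ queries. This holds even if outliers are only added.

\item \textbf{Conditional hardness for all algorithms.}
Assume that noisy sparse parities are hard to detect (Assumption~\ref{ass:parity}), and fix any $\epsilon>0$. Theorem~\ref{thm:parity} shows that no algorithm of cost $f(K)\,d^{O(1)}$ returns a density within total variation distance $1/3$ of $P$. The cost includes evaluating the density.
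\end{enumerate}

Corollary~\ref{cor:lowrank} extends the first algorithm to the heteroscedastic low-rank mixtures of \cite{sgr} with positive definite noise. The exponent then also depends on the rank and on the signal-to-noise ratio.

\subsection{Related works}

\paragraph{Robust estimation of mixtures.}
For spherical mixtures with a common variance, \cite{dkklms} obtains total variation error $\widetilde O(\mathrm{poly}(K)\sqrt\epsilon)$ in time $\mathrm{poly}(d,1/\epsilon)^{K^2}$. General covariances are treated for fixed $K$ in \cite{bakshi} and, with error $\widetilde O(\epsilon)$ under bounds on the weights and variances, in \cite{liumoitra}. For separated mixtures and for list-decodable mean estimation, quasi-polynomial algorithms appear in \cite{dks18,hopkinsli,kss}. The radius in Lemma~\ref{lem:anchors} is of the order known from \cite{kss}, and the idea of reweighting differences of pairs comes from \cite{pairs}. We include a short proof of the version that we need. The use of higher moments in Lemma~\ref{lem:reduce} follows \cite{kss}.

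\paragraph{Density fitting.}
Squared Hermite expansions as density models go back to \cite{gallant}. The preprint \cite{psd} learns Gaussian mixtures by approximating square roots of density ratios by polynomials and fitting a positive semidefinite model. We use the same approximation idea. The robustness of maximum likelihood over a convex model is known from the theory of $\rho$-estimators \cite{baraud}.

\paragraph{Computational lower bounds.}
Mixtures with unknown, strongly non-spherical covariances are hard even on clean data \cite{dks17,clwe}. The lower bound closest to ours is the one for list-decodable mean estimation in \cite{dks18}, where the outliers form a large majority. Here their fraction may tend to zero. We use the statistical query framework of \cite{feldman}, the moment-matching method of \cite{dks17}, and its hidden-subspace and duality form from \cite{dkpz}. Our reduction from sparse parity uses a change of measure similar to the rejection kernels of \cite{bbh}. We are not aware of an earlier superpolynomial lower bound for density estimation in Model~\ref{model}.

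\subsection{Organization}
Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:algs} presents the algorithms, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:lowrank} treats low-rank mixtures. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $[N]=\{1,\dots,N\}$. We write $\Phi$ for the standard Gaussian distribution and $\phi$ for its density, in any dimension, and we identify distributions with their densities. The letters $C,C_0,C_1$ denote sufficiently large absolute constants, and $C$ may change from line to line. Running times count real arithmetic operations, with elementary functions and eigendecompositions available at polynomial cost.

The loss $H^2$ is jointly convex and is subadditive over products. Moreover,
\[
\tfrac12H^2\leq\TV\leq H,\qquad H^2(p,q)\leq\int\frac{(p-q)^2}{p+q},\qquad H^2\big(\cN(\mu,I),\cN(\mu',I)\big)\leq\tfrac14\norm{\mu-\mu'}^2 .
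\]

\subsection{Hermite polynomials and uniform convergence}
Let $\cP_m$ be the polynomials of degree at most $m$ on $\R^r$, and let $\norm{f}_s$ be the $L^s(\Phi)$ norm. Let $h_m(x)$ be the vector of orthonormal Hermite polynomials spanning $\cP_m$. It has at most $(r+1)^m$ entries. We use the following standard facts for $f\in\cP_m$; see \cite[Chapters 9 and 11]{odonnell}.
\begin{enumerate}
\item[(F1)] $\norm{h_m(x)}^2\leq(r+1)^m(1+\norm x)^{2m}$, by the three-term recurrence.
\item[(F2)] $\norm f_s\leq(s-1)^{m/2}\norm f_2$ for $s\geq2$. By H\"older's inequality, this gives $\norm f_2\leq3^m\norm f_1$.
\item[(F3)] Let $E_b(x)=\phi(x-b)/\phi(x)$. The degree-$i$ Hermite components of $E_b$ and $E_{b'}$ have inner product $\inner b{b'}^i/i!$.
\item[(F4)] $\norm{f(\cdot+b)}_2\leq(1+\norm b)^m\norm f_2$. This follows from Taylor's formula and the bound $\norm{\partial_v^if}_2^2\leq\frac{m!}{(m-i)!}\norm f_2^2$ for unit $v$.
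\end{enumerate}
We also use the following form of uniform convergence.
\begin{enumerate}
\item[(F5)] Suppose a class of functions is bounded by $B$ in absolute value, and its superlevel sets have VC dimension at most $V$. With probability $1-\zeta$, the averages over $n$ i.i.d.\ points are all within $CB\sqrt{(V+\log(2/\zeta))/n}$ of their expectations \cite[Section 8.3]{vershynin}. If the sets have $W$ real parameters, and membership is decided by $T$ arithmetic operations, comparisons and exponentials, then $V\leq CW^2T^2$ \cite[Theorem 8.14]{anthony}.
\end{enumerate}

\subsection{A spectral reweighting primitive}
Given $\psi_1,\dots,\psi_M\in\R^D$ and $\Lambda>0$, consider
\begin{equation}\label{eq:pack}
\text{maximize }\ \frac1M\sum_iw_i\quad\text{over }w\in[0,1]^M\quad\text{subject to }\ \frac1M\sum_iw_i\psi_i\psi_i^\top\preceq\Lambda I_D .
\end{equation}
We also require $w_i=0$ whenever $\norm{\psi_i}^2>\Lambda M$. Any $0/1$ vector satisfying the matrix inequality meets this requirement.

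Let $\Pack(\{\psi_i\},\Lambda,\delta)$ denote a feasible point whose value is within $\delta$ of the optimum. It can be found in time $\mathrm{poly}(M,D,1/\delta)$. Indeed, let $\lambda(w)$ be the top eigenvalue of $(\Lambda M)^{-1}\sum_iw_i\psi_i\psi_i^\top$. Maximize the concave Lipschitz function $M^{-1}\sum_iw_i-(\lambda(w)-1)_+$ by projected subgradient ascent, and divide the result by $\max\{1,\lambda(w)\}$.

\section{Robust mixture estimation via spectral reweighting}\label{sec:algs}

Throughout this section,
\[
0<\epsilon\leq\tfrac18,\qquad \alpha=\frac{\epsilon}{4K},\qquad\ell=\lceil\log(K/\epsilon)\rceil,\qquad R_m=C_0\sqrt m\,\alpha^{-2/m}.
\]
The construction has three parts. Algorithm~\ref{alg:anchors} finds a short list of anchors that lie near all significant means. Algorithm~\ref{alg:fit} fits a convex family of densities around these anchors. Algorithm~\ref{alg:reduce} first reduces the dimension using low-degree polynomials, and then calls Algorithm~\ref{alg:fit}.

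\begin{algo}[Anchors]\label{alg:anchors}
\emph{Input:} points $x_1,\dots,x_N\in\R^r$ and a degree $m\geq1$.
\begin{enumerate}
\item For all $N^2$ ordered pairs, set $\psi_{nn'}=h_m((x_n-x_{n'})/\sqrt2)$. Compute $w=\Pack(\{\psi_{nn'}\},512,\alpha^2/8)$.
\item Set $\bar x_n=\sum_{n'}w_{nn'}x_{n'}/\sum_{n'}w_{nn'}$, or $\bar x_n=x_n$ if the denominator vanishes.
\item Call $\bar x_n$ \emph{popular} if $\norm{\bar x_{n'}-\bar x_n}\leq2R_m$ for at least $\alpha N/4$ indices $n'$. Return a maximal set of popular points with pairwise distances above $4R_m$.
\end{enumerate}
\end{algo}

\begin{algo}[RobustFit]\label{alg:fit}
\emph{Input:} points $x_1,\dots,x_N\in\R^r$.
\begin{enumerate}
\item Run Algorithm~\ref{alg:anchors} with degree $\ell$ to obtain anchors $a_1,a_2,\dots$. Set $L=C_1\ell$, with $C_1$ an integer.
\item For matrices $\rho_i\succeq0$ with $\sum_i\Tr\rho_i=1$, define the probability density
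\[
q_\rho(x)=\sum_i\phi(x-a_i)\,h_L(x-a_i)^\top\rho_i\,h_L(x-a_i).
\]
\item Return $\widehat q=q_{\widehat\rho}$, where $\widehat\rho$ is positive definite and maximizes $N^{-1}\sum_n\log q_\rho(x_n)$ to within $\epsilon$.
\end{enumerate}
\end{algo}

\begin{algo}[ReducedFit]\label{alg:reduce}
\emph{Input:} $\check y_1,\dots,\check y_N\in\R^d$ and an even degree $m\geq2$. Let $r=\min\{d,\lceil17K/\epsilon\rceil\}$. If $r=d$, set $U=I_d$ and go to step 4.
\begin{enumerate}
\item Run Algorithm~\ref{alg:anchors} with degree $m$. Let the columns of $W$ be an orthonormal basis of the orthogonal complement of the anchors, and set $x_n=W^\top\check y_n$.
\item With $B=1+5R_m$, compute $w=\Pack(\{h_m(x_n)\},2B^{2m},\epsilon)$ and $\widehat M=N^{-1}\sum_nw_n(x_nx_n^\top-I)$.
\item Let $v_1,\dots,v_K$ be eigenvectors for the $K$ largest eigenvalues of $\widehat M$. Choose $U\in\R^{d\times r}$ with orthonormal columns whose span contains the anchors and $Wv_1,\dots,Wv_K$.
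\item Run Algorithm~\ref{alg:fit} on $\{U^\top\check y_n\}$ to obtain $\widehat q$. Return $\widehat p(y)=\widehat q(U^\top y)\,\phi(U_\perp^\top y)$, where $U_\perp$ completes $U$ to an orthonormal basis.
\end{enumerate}
\end{algo}

\subsection{Locating the components}

\begin{definition}[Regular set]
Given $x_1,\dots,x_N\in\R^r$, a set $\cG\subseteq[N]$ is \emph{$m$-regular about $\mu$} if $|\cG|\geq\alpha N$ and
\[
\frac1{|\cG|}\sum_{n\in\cG}f(x_n-\mu)^2\leq8\norm f_2^2\qquad\text{for all }f\in\cP_m .
\]
\end{definition}

\begin{lemma}[Anchors]\label{lem:anchors}
Algorithm~\ref{alg:anchors} returns at most $4/\alpha$ anchors. Whenever some set is $m$-regular about $\mu$, some anchor is within distance $5R_m$ of $\mu$.
\end{lemma}

In Model~\ref{model}, let $\cC_j$ be the indices drawn from component $j$. Put $\widehat\pi_j=|\cC_j|/N$, and $z_n=y_n-\mu_j$ for $n\in\cC_j$. Call $j$ \emph{retained} if $\widehat\pi_j\geq\epsilon/K$ and at least half of $\cC_j$ lies in $\Iin$. The components that are not retained have total empirical weight at most $\epsilon+2\epsilon=3\epsilon$.

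\begin{lemma}[Inlier regularity]\label{lem:regular}
Let $1\leq r\leq d$, $m\geq1$ and $N\geq(dK/\epsilon)^C(2r)^{Cm}$. With probability at least $0.99$ over the clean sample, $\sum_j|\widehat\pi_j-\pi_j|\leq\epsilon$ and the following holds. For every contamination, every $U\in\R^{d\times r}$ with orthonormal columns and every retained $j$, the points $\{U^\top\check y_n\}$ admit an $m$-regular set about $U^\top\mu_j$.
\end{lemma}

\subsection{Optimal error in quasi-polynomial time}

Write $P_U=\sum_j\pi_j\cN(U^\top\mu_j,I_r)$. We state the guarantee uniformly in $U$, because the projection in Algorithm~\ref{alg:reduce} depends on the data.

\begin{theorem}[Error of Algorithm~\ref{alg:fit}]\label{thm:quasi}
Assume Model~\ref{model} with $0<\epsilon\leq1/8$. Let $1\leq r\leq d$ and $N\geq d^C(2r)^{C\ell}$. With probability at least $0.98$ over the clean sample, the following holds for every contamination and every $U\in\R^{d\times r}$ with orthonormal columns. On input $\{U^\top\check y_n\}$, Algorithm~\ref{alg:fit} runs in time $N^{O(1)}$ and returns $\widehat q$ with
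\[
H^2(\widehat q,P_U)\leq76\,\epsilon .
\]
In particular, taking $U=I_d$, sample size and time $(2d)^{O(\log(K/\epsilon))}$ suffice for $H^2(\widehat q,P)\leq76\,\epsilon$.
\end{theorem}

\begin{remark}[Optimality of the error]
No estimator has error of smaller order than $\epsilon$. With high probability, the adversary can turn a large sample from $(1-\epsilon/2)\Phi+(\epsilon/2)\cN(\mu,I_d)$ into a sample from $\Phi$. For large $\norm\mu$, these two distributions have $H^2\geq\epsilon/4$.
\end{remark}

\subsection{Dimension reduction at fixed degree}

\begin{lemma}[Robust dimension reduction]\label{lem:reduce}
Let $m\geq2$ be even and $N\geq(2d)^{Cm}(K/\epsilon)^C$. With probability at least $0.98$, the matrix $U$ in Algorithm~\ref{alg:reduce} satisfies
\[
H^2\Big(P,\ \sum_j\pi_j\,\cN(UU^\top\mu_j,I_d)\Big)\leq Cm^2\,\epsilon\sqrt K\,(K/\epsilon)^{5/m}.
\]
\end{lemma}

\begin{theorem}[Error of Algorithm~\ref{alg:reduce}]\label{thm:fixed}
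Assume Model~\ref{model} with $0<\epsilon\leq1/8$. Let $m\geq2$ be even and $N\geq(2d)^{Cm}(K/\epsilon)^{C\ell}$. Algorithm~\ref{alg:reduce} runs in time $N^{O(1)}$, and with probability at least $0.96$,
\[
H^2(\widehat p,P)\leq Cm^2\,\epsilon\sqrt K\,(K/\epsilon)^{5/m}.
\]
\end{theorem}

\section{Computational lower bounds}\label{sec:lower}

\subsection{Statistical query algorithms}

A \emph{statistical query (SQ) algorithm with tolerance $\tau$} accesses a distribution $Q$ through adaptively chosen functions $g:\R^d\to[-1,1]$. Each query is answered by an arbitrary number within $\tau$ of $\E_Qg$. This is the accuracy that a sample of size about $\tau^{-2}$ provides.

For $k\geq1$, $0<\eta\leq1$ and $\Delta>0$, define a mixture on $\R^k$ by
\begin{equation}\label{eq:P0}
P_0=(1-\eta)\,\cN(0,I_k)+\frac\eta k\sum_{j=1}^k\cN(\Delta e_j,I_k).
\end{equation}

\begin{lemma}[A few outliers cancel many moments]\label{lem:cancel}
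Let $0<\epsilon<1$, and let $m$ be an integer with $1\leq m\leq\Delta^2$ and
\begin{equation}\label{eq:cancel}
(9e\Delta^2/m)^m\leq k\,\epsilon^2/\eta^2 .
\end{equation}
There is a density $F_0\leq2\phi$ such that $Q_0=(1-\epsilon)P_0+\epsilon F_0$ has the same moments as $\cN(0,I_k)$ up to order $m$.
\end{lemma}

\begin{theorem}[SQ lower bound]\label{thm:sq}
For every $\gamma\in(0,1/2)$ and $\kappa\geq1$ there is $c>0$ with the following property. Let
\[
K\geq1/c,\qquad d\geq K^3,\qquad K^{-\kappa}\leq\epsilon\leq\tfrac12,\qquad\eta=\min\{1,\epsilon K^{1/2-\gamma}\}.
\]
Suppose that for every $P\in\cM_{K,d}$ and every distribution $F$, an SQ algorithm with access to $(1-\epsilon)P+\epsilon F$ returns $\widehat p$ with $H^2(\widehat p,P)\leq\eta/16$ with probability at least $2/3$. Then it has tolerance below $d^{-c\log K}$ or makes more than $e^{c\sqrt d}$ queries.
\end{theorem}

\begin{remark}[The threshold $K^{-1/2}$]
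Fix $\gamma\in(0,1/2)$ and let $K$ be large. At $\epsilon=K^{-1/2-\gamma}$, Theorem~\ref{thm:fixed} with $m=2\lceil10/\gamma\rceil$ gives error $O_\gamma(K^{-\gamma/2})$, and the exponent of $d$ is $O(1/\gamma)$. At $\epsilon=K^{-1/2+\gamma}$, even error $1/16$ requires exponent $\Omega(\log K)$ in the SQ model. Theorem~\ref{thm:quasi} attains an exponent of this order.
\end{remark}

\begin{remark}[Consequences for moment methods]
The hard mixtures have means of norm $O(\sqrt{\log K})$, so without outliers they can be learned in polynomial time \cite{dk-implicit}. When $\eta=1$, they are also equally weighted and well separated.

Consider next a moment-matching objective of order $L\leq m/2$. Its per-observation gradients are polynomials of degree at most $L$ in the observation. At every parameter value, their mean and covariance under $Q_0$ are therefore the same as under pure noise.
\end{remark}

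\subsection{General algorithms}

For $S\subseteq[n]$, let $\cD_S$ give mass $2^{-n}(1+\frac12\prod_{i\in S}\sigma_i)$ to each $\sigma\in\{\pm1\}^n$. This is a parity example with noise rate $1/4$, with the label written as one of the coordinates. For $|S|=k$, the known algorithms for detecting such a parity take time $n^{\Omega(k)}$; see \cite{valiant}. We need only a weak form of the usual hardness conjecture.

\begin{assumption}[Noisy sparse parity]\label{ass:parity}
There is no constant $c$ such that, for every $k$, some randomized algorithm running in time $O_k(n^c)$ distinguishes uniform samples from samples of $\cD_S$, with constant advantage, for every $S$ of size $k$.
\end{assumption}

The assumption and the next theorem refer to the same model of computation.

\begin{theorem}[No fixed polynomial in the dimension]\label{thm:parity}
Suppose that Assumption~\ref{ass:parity} holds. Fix $0<\epsilon\leq1/8$, a constant $c$ and a function $f$. No algorithm has both of the following properties in Model~\ref{model} for all $K$ and $d$.
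\begin{enumerate}
\item With probability at least $2/3$, it returns a density $\widehat p$ with $\TV(\widehat p,P)\leq1/3$.
\item Its sample size, its running time and the time needed to evaluate $\widehat p$ are at most $f(K)\,d^c$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:parity} is consistent with the local guarantee of \cite{sgr}. It shows that, under Assumption~\ref{ass:parity}, no polynomial-time initialization or optimizer can make such a method globally accurate on $\cM_{K,d}$ at a fixed contamination level.
\end{remark}

\section{Extension to heteroscedastic low-rank mixtures}\label{sec:lowrank}

The mixture model of \cite{sgr} has inlier distribution
\begin{equation}\label{eq:lowrank}
P=\sum_{j=1}^K\pi_j\,\cN(\mu_j,\,V_jV_j^\top+\Sigma_\xi),\qquad V_j\in\R^{d\times R},
\end{equation}
with known noise covariance $\Sigma_\xi$. It contains $\cM_{K,d}$ as the case $V_j=0$ and $\Sigma_\xi=I_d$, so both lower bounds apply to it. The first upper bound extends by discretization.

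\begin{corollary}[Low-rank components]\label{cor:lowrank}
Let $P$ be as in \eqref{eq:lowrank}, with $R\geq1$, $\Sigma_\xi\succ0$ and $\norm{\Sigma_\xi^{-1/2}V_j}_{\mathrm{op}}\leq\sigma$ for a known $\sigma\geq1$. Under strong $\epsilon$-contamination with $0<\epsilon\leq1/32$, one can compute $\widehat p$ with $H^2(\widehat p,P)\leq C\epsilon$, with probability at least $0.97$, using sample size and time
\[
(2d)^{O(\log K+R\log(\sigma R/\epsilon))}.
\]
\end{corollary}

\section{Conclusions}

For spherical mixtures, outliers bring back the cost of the moment tensors. Polynomials of degree $O(\log(K/\epsilon))$ suffice for the optimal squared Hellinger error. For SQ algorithms and $\epsilon\geq K^{-O(1)}$, a fixed power of $d$ forces a loss of nearly $\sqrt K$, up to constant error, and a loss of about this size is achievable.

Several questions remain. Our estimators are improper, and Theorem~\ref{thm:quasi} gives only $O(\sqrt\epsilon)$ in total variation. The cost in Theorem~\ref{thm:fixed} is still quasi-polynomial in $K$. Finally, the exponent $\log K$ is shown to be necessary only for SQ algorithms; the reduction from sparse parity shows only that the exponent is unbounded.

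\appendix
\section{Supplementary proofs}\label{app}

\subsection{Supplementary proofs for locating the components}

\begin{proof}[Proof of Lemma~\ref{lem:anchors}]
The balls of radius $2R_m$ about the anchors are disjoint, and each contains $\bar x_n$ for at least $\alpha N/4$ indices. Hence there are at most $4/\alpha$ anchors. Now let $\cG$ be $m$-regular about $\mu$, and put $\theta=|\cG|/N\geq\alpha$.

\emph{Step 1: most pairs in $\cG$ keep their weight.}
Let $f\in\cP_m$. Applying regularity first in $n$ and then in $n'$ gives, for independent $Z,Z'\sim\Phi$,
\[
\frac1{N^2}\sum_{n,n'\in\cG}f\Big(\frac{x_n-x_{n'}}{\sqrt2}\Big)^2\leq64\,\theta^2\,\E f\Big(\frac{Z-Z'}{\sqrt2}\Big)^2=\frac{\theta^2}8\cdot512\,\norm f_2^2 .
\]
So the vector equal to $1$ on $\cG\times\cG$ and to $(1-\theta^2/8)w$ elsewhere is feasible in \eqref{eq:pack}. Since $w$ is optimal to within $\alpha^2/8$,
\[
\frac1{N^2}\sum_{n,n'\in\cG}(1-w_{nn'})\leq\frac{\theta^2}8+\frac{\alpha^2}8\leq\frac{\theta^2}4 .
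\]
By Markov's inequality, at least half of the indices $n\in\cG$ satisfy
\begin{equation}\label{eq:row}
\frac1N\sum_{n'}w_{nn'}\geq\frac\alpha2 .
\end{equation}

\emph{Step 2: the neighbors of $\cG$ have bounded moments.}
Put $\omega_{n'}=|\cG|^{-1}\sum_{n\in\cG}w_{nn'}$. Fix a unit vector $v$, and let $t_n=|\inner v{x_n-\mu}|$. The polynomial $\inner v\cdot^m$ has squared norm $(2m-1)!!\leq m^m$. Regularity and feasibility therefore give
\[
\frac1{|\cG|}\sum_{n\in\cG}t_n^{2m}\leq8m^m,\qquad\frac1{N^2}\sum_{n,n'}w_{nn'}\inner v{x_n-x_{n'}}^{2m}\leq512\,(2m)^m .
\]
Multiply $t_{n'}^{2m}\leq4^m(t_n^{2m}+\inner v{x_n-x_{n'}}^{2m})$ by $w_{nn'}$, and average over $n\in\cG$ and $n'\in[N]$. This yields
\begin{equation}\label{eq:nbr}
\frac1N\sum_{n'}\omega_{n'}t_{n'}^{2m}\leq(Cm)^m/\alpha .
\end{equation}

\emph{Step 3: rounding.}
For $n\in\cG$, let $c_n=N^{-1}\sum_{n':\,\omega_{n'}>0}w_{nn'}^2/\omega_{n'}$. This quantity does not depend on $v$. Since $w^2\leq w$, its average over $\cG$ is at most $1$. Thus at least $|\cG|/4$ indices $n\in\cG$ satisfy both $c_n\leq4$ and \eqref{eq:row}.

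For such $n$, we have $w_{nn'}=0$ whenever $\omega_{n'}=0$. Jensen's inequality, the Cauchy--Schwarz inequality and \eqref{eq:nbr} give
\[
|\inner v{\bar x_n-\mu}|^m\leq\frac2\alpha\cdot\frac1N\sum_{n'}w_{nn'}t_{n'}^m\leq\frac2\alpha\sqrt{c_n}\,\Big(\frac{(Cm)^m}\alpha\Big)^{1/2}.
\]
This holds for every $v$, so $\norm{\bar x_n-\mu}\leq R_m$ when $C_0$ is large enough. There are at least $\alpha N/4$ such indices, so each such $\bar x_n$ is popular. By maximality, it lies within $4R_m$ of an anchor.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
The first claim follows from $\E\sum_j|\widehat\pi_j-\pi_j|\leq\sqrt{K/N}$ and Markov's inequality.

Condition on the component labels, so that the $z_n$ are i.i.d.\ from $\Phi$. Consider the functions
\[
\mathbf 1\{\norm{U^\top z}^2>8r\}\qquad\text{and}\qquad f(U^\top z)^2\,\mathbf 1\{\norm{U^\top z}^2\leq8r\},
\]
over all $U$ and all $f\in\cP_m$ with $\norm f_2=1$. Their expectations are at most $1/8$ and $1$, respectively. By (F1) they are bounded by $(2r)^{Cm}$, and by (F5) their superlevel sets have VC dimension at most $d^C(2r)^{Cm}$.

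Apply (F5) to each $\cC_j$ of size at least $\epsilon N/K$, and take a union bound. With probability at least $0.995$, all the averages over these sets are at most $1/4$ and $2$, respectively.

For retained $j$, let $\cG=\{n\in\cC_j\cap\Iin:\norm{U^\top z_n}^2\leq8r\}$. Then $|\cG|\geq|\cC_j|/4\geq\alpha N$, and the average of $f(U^\top z_n)^2$ over $\cG$ is at most $8$.
\end{proof}

\subsection{Supplementary proofs for the quasi-polynomial algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
Since $K/\epsilon\leq e^\ell$, Lemma~\ref{lem:regular} applies with $m=\ell$. Work on its event. The components that are not retained have total weight at most $4\epsilon$, so some component is retained. By Lemma~\ref{lem:anchors}, each retained mean $U^\top\mu_j$ lies within $5R_\ell\leq C\sqrt\ell$ of an anchor.

\emph{Step 1: approximation.}
Write such a mean as $a+b$, where $a$ is an anchor and $\norm b^2\leq C\ell$. Then
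\[
\sqrt{\phi(x-a-b)}=\sqrt{\phi(x-a)}\;g(x-a),\qquad g=e^{-\norm b^2/8}E_{b/2}.
\]
By (F3), the degree-$i$ component of $g$ has squared norm $e^{-\lambda}\lambda^i/i!$, where $\lambda=\norm b^2/4$. The Poisson tail beyond $L$ is at most $e^{(e-1)\lambda-L}$, which is at most $\epsilon^2/2$ for large $C_1$.

Let $\bar g$ be the projection of $g$ on $\cP_L$, rescaled to unit norm. Then $\norm{g-\bar g}_2\leq\epsilon$. Hence the density $\phi(x-a)\bar g(x-a)^2$ is within Hellinger distance $\epsilon$ of $\cN(a+b,I_r)$, and so within total variation distance $\epsilon$. It has the form $q_\rho$.

Mix these densities with weights $\pi_j$, and put the remaining weight on $\phi(x-a_1)$. The result is a member $\bar q$ of the convex family $\{q_\rho\}$ with $\TV(\bar q,P_U)\leq5\epsilon$.

\emph{Step 2: estimation.}
Let $T=(\bar q-\widehat q)/(\bar q+\widehat q)$, which takes values in $[-1,1)$. We have
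\[
T\leq-\log(1-T)=\log\frac{\bar q+\widehat q}{2\widehat q}.
\]
Since $(\bar q+\widehat q)/2$ belongs to the family, near-optimality of $\widehat q$ gives $N^{-1}\sum_nT(U^\top\check y_n)\leq\epsilon$. Restoring the clean points gives $N^{-1}\sum_nT(U^\top y_n)\leq3\epsilon$.

Every superlevel set of $y\mapsto T(U^\top y)$ has the form
\[
\Big\{y:\ \sum_{i\leq4/\alpha}e^{\inner{a_i}{U^\top y}}f_i(U^\top y)>0\Big\},\qquad f_i\in\cP_{2L}.
\]
As $U$, $a_i$ and $f_i$ range over all values, these sets have VC dimension at most $d^C(2r)^{C\ell}$, by (F5). So on a further event of probability $0.99$, which depends only on the clean sample, $\int T\,P_U\leq4\epsilon$. It follows that $\int T\bar q\leq14\epsilon$. Because $\int T(\bar q+\widehat q)=0$,
\[
H^2(\bar q,\widehat q)\leq\int T(\bar q-\widehat q)=2\int T\bar q\leq28\epsilon .
\]
Finally, $H^2(\widehat q,P_U)\leq2\cdot28\epsilon+2\cdot10\epsilon=76\epsilon$.

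\emph{Step 3: running time.}
All feature vectors have length at most $N$, so Algorithm~\ref{alg:anchors} takes time $N^{O(1)}$. View $\rho$ as a block-diagonal matrix of size $D\leq N$. Up to an additive constant, the objective is $N^{-1}\sum_n\log\inner\rho{\Psi_n}$, where $\Psi_n\succeq0$ and $\Tr\Psi_n=1$.

Restricting to $\rho\succeq\epsilon I/(4D)$ lowers the maximum by at most $-\log(1-\epsilon/4)\leq\epsilon/2$. On this set the objective is concave and $(4D/\epsilon)$-Lipschitz. Projected gradient ascent therefore reaches accuracy $\epsilon/2$ in time $N^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lowrank}]
Whiten so that $\Sigma_\xi=I_d$. Component $j$ is the law of $\mu_j+V_j\zeta+Z$, with independent $\zeta\sim\cN(0,I_R)$ and $Z\sim\cN(0,I_d)$.

Round $\zeta$ to the nearest point of an $(\epsilon/\sigma)$-net of the ball of radius $\sqrt{R/\epsilon}$. The vector $\zeta$ lies outside this ball with probability at most $\epsilon$. Inside the ball, rounding moves $V_j\zeta$ by at most $\epsilon$. So rounding changes $P$ by at most $3\epsilon/2$ in total variation. It produces a member of $\cM_{K',d}$ with $K'\leq K(1+2\sigma\sqrt R\,\epsilon^{-3/2})^R$.

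Couple the two clean samples. By a Chernoff bound, they differ in at most $3\epsilon N$ places with probability at least $0.99$. Now apply Theorem~\ref{thm:quasi} with parameters $K'$ and $4\epsilon$, and use the triangle inequality.
\end{proof}

\subsection{Supplementary proofs for dimension reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
There is nothing to prove if $r=d$. Otherwise $d>17K/\epsilon$. There are at most $16K/\epsilon$ anchors, so step 3 of the algorithm is well defined.

Work on the event of Lemma~\ref{lem:regular} in dimension $d$. By Lemma~\ref{lem:anchors}, the vectors $b_j=W^\top\mu_j$ satisfy $1+\norm{b_j}\leq B$ for all retained $j$.

Given the labels, (F2) shows that $|\cC_j|^{-1}\sum_{n\in\cC_j}h_m(z_n)h_m(z_n)^\top-I$ has expected squared Frobenius norm at most $9^m(d+1)^{2m}/|\cC_j|$. So with probability at least $0.99$, for all $j$ with $\widehat\pi_j\geq\epsilon/K$ and all $f,g\in\cP_m$,
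\begin{equation}\label{eq:gram}
\Big|\frac1{|\cC_j|}\sum_{n\in\cC_j}f(z_n)g(z_n)-\E_\Phi fg\Big|\leq\epsilon\norm f_2\norm g_2 .
\end{equation}

\emph{Step 1: the weights keep most of the mass.}
Let $\cC$ be the union of the retained $\cC_j$. By \eqref{eq:gram} and (F4),
\begin{equation}\label{eq:clean}
\frac1N\sum_{n\in\cC}f(W^\top y_n)^2\leq2B^{2m}\norm f_2^2\qquad\text{for all }f\in\cP_m .
\end{equation}
Thus the indicator of $\cC\cap\Iin$ is feasible in step 2 of the algorithm. Its value is at least $1-4\epsilon$, so $N^{-1}\sum_nw_n\geq1-5\epsilon$.

\emph{Step 2: the second moment is accurate in Frobenius norm.}
Let $M=\sum_{j\text{ retained}}\widehat\pi_jb_jb_j^\top$. Take a symmetric $A$ with $\norm A_{\mathrm F}=1$, and put $g(x)=x^\top Ax-\Tr A$. Then $\norm g_2=\sqrt2$, and $\norm g_m\leq\sqrt2\,m$ by (F2). Apply the feasibility of $w$, and \eqref{eq:clean}, to $f=g^{m/2}$:
\[
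\frac1N\sum_nw_n|g(x_n)|^m\leq(2mB^2)^m,\qquad\frac1N\sum_{n\in\cC}|g(W^\top y_n)|^m\leq(2mB^2)^m .
\]
The sums $\inner A{\widehat M}=N^{-1}\sum_nw_ng(x_n)$ and $N^{-1}\sum_{n\in\cC}g(W^\top y_n)$ share the part $N^{-1}\sum_{n\in\cC\cap\Iin}w_ng(x_n)$. The remaining weights have mass at most $4\epsilon$ and $6\epsilon$, respectively. By H\"older's inequality, the two sums differ by at most $24mB^2\epsilon^{1-1/m}$.

Since $\E g(Z+b_j)=b_j^\top Ab_j$, \eqref{eq:gram} and (F4) show that the second sum is within $\sqrt2B^2\epsilon$ of $\inner AM$. Therefore
\[
\norm{\widehat M-M}_{\mathrm F}\leq25\,mB^2\epsilon^{1-1/m}\leq Cm^2\epsilon\,(K/\epsilon)^{5/m}.
\]

\emph{Step 3: projection.}
Let $\widehat\Pi$ project on the span of $v_1,\dots,v_K$. Let $\Pi$ be a rank-$K$ orthogonal projector whose range contains that of $M$. Since $\inner{\Pi-\widehat\Pi}{\widehat M}\leq0$,
\[
\sum_{j\text{ retained}}\widehat\pi_j\norm{(I-UU^\top)\mu_j}^2\leq\inner{\Pi-\widehat\Pi}M\leq\inner{\Pi-\widehat\Pi}{M-\widehat M}\leq\sqrt{2K}\,\norm{\widehat M-M}_{\mathrm F}.
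\]
By joint convexity, the squared Hellinger distance in the lemma is at most
\[
\sum_j\pi_j\min\big\{2,\tfrac14\norm{(I-UU^\top)\mu_j}^2\big\}\leq2\epsilon+6\epsilon+\tfrac14\sqrt{2K}\,\norm{\widehat M-M}_{\mathrm F}.
\]
Here $2\epsilon$ accounts for replacing $\pi_j$ by $\widehat\pi_j$, and $6\epsilon$ for the components that are not retained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The mixture $P'=\sum_j\pi_j\cN(UU^\top\mu_j,I_d)$ has density $P_U(U^\top y)\,\phi(U_\perp^\top y)$. Since $r\leq18K/\epsilon$, the sample size meets the requirement of Theorem~\ref{thm:quasi}. That theorem is uniform in $U$, so
\[
H^2(\widehat p,P')=H^2(\widehat q,P_U)\leq76\epsilon .
\]
Combine this with Lemma~\ref{lem:reduce} by the triangle inequality. Every step of the algorithm takes time $N^{O(1)}$.
\end{proof}

\subsection{Supplementary proofs for the statistical query lower bound}

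\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
We have $P_0/\phi=1-\eta+(\eta/k)\sum_jE_{\Delta e_j}$. The means are orthogonal, so by (F3) the component of degree $i\geq1$ has squared norm $\eta^2\Delta^{2i}/(k\,i!)$. Also $\sum_{i\leq m}\Delta^{2i}/i!\leq(e\Delta^2/m)^m$, because $m\leq\Delta^2$. By (F2) and \eqref{eq:cancel}, every $f\in\cP_m$ satisfies
\[
|\E_{P_0}f-\E_\Phi f|\leq\frac\eta{\sqrt k}\Big(\frac{e\Delta^2}m\Big)^{m/2}3^m\norm f_1\leq\epsilon\norm f_1 .
\]
By the Hahn--Banach theorem, there is a function $u$ with $|u|\leq1$ such that
\[
\E_{P_0}f-\E_\Phi f=\epsilon\,\E_\Phi[uf]\qquad\text{for all }f\in\cP_m .
\]
Taking $f=1$ gives $\E_\Phi u=0$. Hence $F_0=(1-(1-\epsilon)u)\,\phi$ is a density bounded by $2\phi$. Substituting it into $Q_0$ gives $\E_{Q_0}f=\E_\Phi f$ on $\cP_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Throughout, $K$ is large in terms of $\gamma$ and $\kappa$.

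\emph{Step 1: the instance.}
In \eqref{eq:P0}, take $k=K-1$ and $\Delta^2=8(\kappa+2)\log K$. Let $m=\lfloor c_1\log K\rfloor$, where $c_1\in(0,1)$ satisfies $c_1\log(72e(\kappa+2)/c_1)\leq\gamma$. The left side of \eqref{eq:cancel} increases with $m$ on $[1,\Delta^2]$, so it is at most $K^\gamma$. The right side is at least $K^{2\gamma}/2$. Thus Lemma~\ref{lem:cancel} applies.

The function $\psi=Q_0/\phi-1$ has no Hermite component of degree at most $m$. Since $\norm{E_{\Delta e_j}}_2^2=e^{\Delta^2}$ and $F_0\leq2\phi$, convexity gives $\norm\psi_2^2\leq\chi$, where $\chi=e^{\Delta^2}$.

The event $\{\max_jx_j>\Delta/2\}$ has probability at least $\eta/2$ under $P_0$. Under $\Phi$ it has probability at most $Ke^{-\Delta^2/8}\leq\eta/K$. Therefore
\begin{equation}\label{eq:far}
H(P_0,\Phi)\geq\sqrt{\eta/2}-\sqrt{\eta/K}>\sqrt\eta/2 .
\end{equation}

For $U\in\R^{d\times k}$ with orthonormal columns, put $\psi_U(y)=\psi(U^\top y)$ and $Q^U=(1+\psi_U)\phi$. Then $Q^U=(1-\epsilon)P^U+\epsilon F^U$, where $F^U$ is a density and $P^U\in\cM_{K,d}$ has means $0$ and $\Delta Ue_j$. The bound \eqref{eq:far} holds for $P^U$ as well.

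\emph{Step 2: correlations.}
We claim that
\begin{equation}\label{eq:corr}
|\E_\Phi\psi_U\psi_V|\leq\chi\,\norm{U^\top V}_{\mathrm{op}}^{m+1}.
\end{equation}
Let $Y\sim\Phi$. Rotate $U^\top Y$ and $V^\top Y$ separately, according to the singular value decomposition of $U^\top V$. Their coordinates then form independent pairs, whose correlations are the singular values $s_i$. Orthonormal Hermite polynomials of the two vectors, with multi-indices $\nu$ and $\nu'$, have inner product $\mathbf 1\{\nu=\nu'\}\prod_is_i^{\nu_i}$. Rotations preserve degrees and norms, so \eqref{eq:corr} follows from the Cauchy--Schwarz inequality.

Now let $U$ and $V$ be independent and uniformly distributed. For fixed unit vectors $a$ and $b$, the spherical cap bound gives $\Pr(\inner{Ua}{Vb}>d^{-1/4}/2)\leq e^{-\sqrt d/8}$. Take a union bound over two $1/4$-nets of size $9^k$. Since $k\leq d^{1/3}$,
\begin{equation}\label{eq:haar}
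\Pr\big(\norm{U^\top V}_{\mathrm{op}}>d^{-1/4}\big)\leq81^ke^{-\sqrt d/8}\leq e^{-\sqrt d/10}.
\end{equation}

\emph{Step 3: one query.}
Define $\tau$ by $\tau^2=2\chi d^{-(m+1)/4}$. Since $\chi=K^{8(\kappa+2)}$, we have $\tau\leq d^{-c\log K}$ for small $c$.

Fix a query $g$. Let $\mathcal B$ be the set of $U$ with $|\E_{Q^U}g-\E_\Phi g|>\tau$, let $\beta$ be its measure, and let $\varsigma_U$ be the sign of $\E_{Q^U}g-\E_\Phi g$. By $\norm g_2\leq1$, \eqref{eq:corr} and \eqref{eq:haar},
\[
\beta^2\tau^2\leq\Big\lVert\int_{\mathcal B}\varsigma_U\psi_U\,dU\Big\rVert_2^2\leq\beta^2\chi d^{-(m+1)/4}+\chi e^{-\sqrt d/10}.
\]
Hence $\beta^2\leq d^{(m+1)/4}e^{-\sqrt d/10}$. As $m\leq\log d$, this gives $\beta\leq e^{-\sqrt d/25}$.

\emph{Step 4: conclusion.}
Suppose that the algorithm has tolerance at least $d^{-c\log K}$ and makes at most $e^{c\sqrt d}$ queries. Answer every query $g$ by $\E_\Phi g$. These answers are valid for $P=F=\Phi$. So with probability at least $2/3$, the output satisfies $H(\widehat p,\Phi)\leq\sqrt\eta/4$. By \eqref{eq:far}, such an output fails for every $P^U$.

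Take $c\leq1/50$. For each value of the algorithm's random seed, Step 3 shows that the same answers are valid for $Q^U$, except for a set of $U$ of measure at most $1/10$. Consider the oracle for $Q^U$ that gives these answers whenever they are valid. For some $U$, it makes the algorithm fail with probability at least $2/3-1/10>1/3$. This is a contradiction.
\end{proof}

\subsection{Supplementary proof for the reduction from sparse parity}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Fix $k\geq2$. We construct a randomized map that sends uniform strings to $\Phi$. It sends strings from $\cD_S$, with $|S|=k$, to a distribution close to a spherical mixture that is far from $\Phi$. The number of components will depend only on $k$ and $\epsilon$.

Choose $s\geq1$ with $4ke^{-s^2/2}\leq\epsilon/100$. Let $t$ be a large integer, depending only on $k$ and $\epsilon$. Define $a>s$ by $e^{(a+s)^2/2}=2^{t-1}$, so that $a\leq\sqrt{2t}$.

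Let $G$ be $\cN(a,1)$ conditioned on $(-\infty,a+s]$, and put $g=G/\phi$. Then $g\leq2e^{a^2/2+as}\leq2^t$. Consequently
\[
G_0=\frac{\phi-2^{-t}G}{1-2^{-t}}
\]
is a probability density.

\emph{Step 1: one block.}
Draw $t$ input strings. Mark coordinate $i\in[n]$ if all $t$ strings equal $+1$ there. Independently for each $i$, draw $x_i$ from $G$ if $i$ is marked, and from $G_0$ otherwise. For uniform inputs, $x\sim\cN(0,I_n)$ exactly.

Suppose now that the inputs come from $\cD_S$. The marks outside $S$ are i.i.d.\ and independent of those in $S$. Any $k-1$ marks in $S$ are independent with mean $2^{-t}$, while all $k$ occur together with probability $2^{-tk}(3/2)^t$.

A signed measure on $\{0,1\}^k$ whose $(k-1)$-dimensional marginals vanish is a multiple of $(\delta_1-\delta_0)^{\otimes k}$. Apply this to the difference between the law of the marks in $S$ and the product law, and use $G-G_0=(G-\phi)/(1-2^{-t})$. The law $A$ of the block $x$ then satisfies
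\[
\frac A\phi=1+\beta\prod_{i\in S}\big(g(x_i)-1\big),\qquad\beta=\frac{(3/2)^t-1}{(2^t-1)^k}.
\]

Define a density $A'$ by $A'/\phi=1-\beta+\beta\prod_{i\in S}g(x_i)$. The function $(A-A')/(\beta\phi)$ is a signed sum of $2^k$ products, each with at most $k-1$ factors $g(x_i)$. Since $\norm g_2^2\leq2^t$ and $A'\geq\phi/2$,
\begin{equation}\label{eq:block}
H^2(A,A')\leq\int\frac{(A-A')^2}{A'}\leq2\beta^2\,4^k\,2^{t(k-1)}.
\end{equation}

\emph{Step 2: many blocks.}
Form one observation by concatenating $J=\lceil3/\beta\rceil$ independent blocks. Then $d=Jn$ and $3\leq J\beta\leq4$. Under $\cD_S$, the observation has law $Q=A^{\otimes J}$. By \eqref{eq:block} and subadditivity,
\[
H^2(Q,A'^{\otimes J})\leq8\cdot4^k\beta\,2^{t(k-1)}=O_k\big((3/4)^t\big).
\]
Under $A'^{\otimes J}$, each block is independently \emph{active} with probability $\beta$. In an active block, the coordinates in $S$ have law $G$. All other coordinates are standard Gaussian.

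We make two changes to this law. First, replace $G$ by $\cN(a,1)$. This costs at most $J\beta ke^{-s^2/2}\leq\epsilon/100$ in total variation. Second, condition on there being at most $u=\lceil400/\epsilon\rceil$ active blocks. By Markov's inequality, this costs at most $\epsilon/100$.

The result is a mixture $P\in\cM_{K,d}$ with $K=(J+1)^u$, which does not depend on $n$. For large $t$,
\begin{equation}\label{eq:close}
\TV(Q,P)\leq\epsilon/20 .
\end{equation}

\emph{Step 3: the mixture is far from $\Phi$.}
Consider the event that some block has $x_i\geq a-s$ for all $i\in S$. Under $P$, it has probability at least $1-e^{-3}-\epsilon/50>0.94$. Under $\Phi$, it has probability at most
\[
Je^{-k(a-s)^2/2}=J\,2^{-(t-1)k}e^{2kas}=O_k\big((2/3)^te^{2ks\sqrt{2t}}\big).
\]
This tends to zero as $t$ grows. Fix $t$ so that \eqref{eq:close} holds and $\TV(P,\Phi)\geq0.9$.

\emph{Step 4: the distinguisher.}
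Suppose that an algorithm as in the theorem exists. Run it on transformed observations to obtain $\widehat p$, and let $\mathcal E=\{\widehat p>\phi\}$. Using $O(1)$ fresh points, estimate the probability of $\mathcal E$ under the transformed distribution minus its probability under $\Phi$. Do so to accuracy $0.05$ with confidence $0.99$. Accept if the estimate exceeds $0.1$.

For uniform inputs the difference is zero, so we accept with probability at most $0.01$.

For inputs from $\cD_S$, use \eqref{eq:close} to couple the transformed sample with a sample from $P$. By Markov's inequality, with probability at least $0.95$ they differ in at most an $\epsilon$ fraction of places. Hence $\TV(\widehat p,P)\leq1/3$ with probability at least $2/3-0.05$. In that case,
\[
Q(\mathcal E)-\Phi(\mathcal E)\geq\TV(\widehat p,\Phi)-\TV(\widehat p,Q)\geq0.9-\tfrac23-\tfrac\epsilon{20}>0.2 .
\]
So we accept with probability at least $0.6$.

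Since $J$, $t$ and $K$ depend only on $k$ and $\epsilon$, the distinguisher runs in time $O_k(n^{c+1})$. The exponent does not depend on $k$, which contradicts Assumption~\ref{ass:parity}.
\end{proof}

\end{document}
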